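# A short proof of stability for least-square based source localization with saturated input

Claude

*Autonomous unpublished manuscript*

*Abstract*— Nguyen and Xie gave a stability theorem for a speed-limited agent that pursues a static source while estimating its location from exact distance measurements, using least squares with covariance resetting. In this paper we prove that theorem by two short inductions. In suitable coordinates, each estimation error is the image of an earlier one under a matrix of norm at most one. Each new position is an average of the old position and a waypoint near the estimate, so the agent cannot leave a certain ball. The radius is explicit. The argument also covers excitation bounds at least as large as the control gain, which the original statement admits but its proof does not reach. If the estimator gain condition holds and the excitation is bounded, a larger ball works for every positive control gain.

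## I. INTRODUCTION

An agent that senses only its distance to a source must move in order to locate it. When that motion is steered by the running estimate, the first thing to establish is that neither the estimate nor the agent can run away.

In continuous time, Dandach et al. [1] studied adaptive localization from distances, and Fidan et al. [2] combined localization with pursuit. Nguyen and Xie [3] treated discrete time and input saturation. Their main result, [3, Theorem 2], asserts that the agent-source relative position is bounded if, in the notation of Section II,

$$\gamma_1(\tau v_M)^2<2,\qquad \tau\beta<1,\qquad \tau(\beta-\sigma_M)<2. \tag{1}$$

Their proof has two stages. First, the matrix inversion lemma is used to show that a Lyapunov function with a time-varying weight does not increase along the estimator. Second, the increment of the squared distance is expanded, its cross terms are estimated, and the result is dominated by a quadratic polynomial in the distance. The leading coefficient in [3, (43)] is negative only if $\beta>\sigma_M$, which does not follow from (1). The later paper [4], on a gradient estimator, assumes the corresponding inequality explicitly and uses the same expansion in its Proposition IV.2. These are the closest proofs known to us. The subject is continued in the thesis [5], whose proofs we have not examined.

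We replace both stages. First, between resets the error and the gain matrix obey the same linear recursion, so the bound on the gain passes directly to the error. Second, saturation only changes how far the agent advances toward a waypoint, so the position bound follows from the convexity of a ball. The proof of boundedness needs no inversion lemma, no Lyapunov increment and no comparison of $\beta$ with $\sigma_M$.

The tools are classical. The relation between least-square error and gain is textbook material [6]. It appears in the proof of [7, Theorem 2] and, in one-step form, as [3, (23)]. A reset step is a gradient step, which we handle in the usual way (compare [4, Proposition IV.1]). Writing saturation as a scalar factor is taken from [3]. Invariance of convex sets under averaging is familiar from fixed-point iteration [8] and consensus [9]. Our contribution is to show that these facts alone prove the theorem.

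Section II recalls the system and Section III contains the complete proof. Section IV uses two examples to show which data the bound must involve, and Section V concludes.

## II. THE SYSTEM

The system is that of [3]. The source is at a fixed point $q\in\mathbb R^n$. At step $k$ the agent is at $p_k$, holds an estimate $\hat q_k$, and measures $d_k=\|\bar p_k\|$, where $\bar p_k\triangleq p_k-q$. The estimation error is $\tilde q_k\triangleq\hat q_k-q$. Norms are Euclidean.

### A. Dynamics of the agent

With sampling period $\tau>0$, speed limit $v_M>0$ and command $u_k$, the agent moves by

$$p_{k+1}=p_k+\tau s_ku_k,\qquad s_k=\frac{v_M}{\max\{v_M,\|u_k\|\}}\in(0,1]. \tag{2}$$

Thus the displacement $\phi_k\triangleq p_k-p_{k-1}$ satisfies $\|\phi_k\|\le\tau v_M$.

### B. Estimator

The measured signal $\zeta_k=\frac12(\|p_k\|^2-\|p_{k-1}\|^2-d_k^2+d_{k-1}^2)$ equals $\phi_k^\top q$. Given a symmetric matrix $0<\Gamma_0\le\gamma_1I$ and a threshold $0<\gamma_2<\gamma_1$, the update for $k\ge1$ is

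$$\Gamma_k'=\Gamma_{k-1}-\frac{\Gamma_{k-1}\phi_k\phi_k^\top\Gamma_{k-1}}{1+\phi_k^\top\Gamma_{k-1}\phi_k},\qquad
\Gamma_k=\begin{cases}\Gamma_0,&\lambda_{\min}(\Gamma_k')<\gamma_2,\\ \Gamma_k',&\text{otherwise},\end{cases} \tag{3}$$

$$\hat q_k=\hat q_{k-1}+\Gamma_k\phi_k\varepsilon_k,\qquad \varepsilon_k=\zeta_k-\phi_k^\top\hat q_{k-1}=-\phi_k^\top\tilde q_{k-1}. \tag{4}$$

We call step $k$ a *reset* in the first case of (3) and *ordinary* in the second. An ordinary step subtracts a positive semidefinite matrix and leaves $\Gamma_k\ge\gamma_2I$. Hence $0<\Gamma_k\le\Gamma_0$ for all $k$.

### C. Control law

For a gain $\beta>0$, the command is

$$u_k=-\beta(p_k-\hat q_k)+f(d_k)\sigma_k. \tag{5}$$

**Definition II.1.** The amplitude $f$ is a strictly increasing function on $[0,\infty)$ with $f(0)=0$, $f(d)<d$ for $d>0$, and finite supremum $F$.

**Definition II.2.** The excitation $\sigma_k$ is a periodic sequence of vectors that span $\mathbb R^n$ and have norm at most $\sigma_M$.

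Of these properties, the proof uses only $0\le f(d)\le\min\{F,d\}$ and $\|\sigma_k\|\le\sigma_M$.

## III. STABILITY

Throughout this section we write

$$c\triangleq\gamma_1(\tau v_M)^2,\qquad E\triangleq\sqrt{\lambda_{\max}(\Gamma_0)/\lambda_{\min}(\Gamma_0)}\;\|\tilde q_0\|.$$

### A. Stability of the estimator

Only part i of the next theorem is needed for the main result. Part ii is included so that every conclusion of [3, Theorem 1] is recovered as well.

**Theorem 1.** *If $c<2$, then:*

i. *$\|\tilde q_k\|\le E$ for all $k$. In particular $\hat q_k$ is bounded, and $\|\tilde q_k\|\le\|\tilde q_0\|$ when $\Gamma_0=\gamma_1I$.*

ii. *$\varepsilon_k$ is square summable, and hence is bounded and tends to zero.*

*Proof.*

i. Normalize the initial gain by setting

$$x_k=\Gamma_0^{-1/2}\tilde q_k,\qquad a_k=\Gamma_0^{1/2}\phi_k,\qquad G_k=\Gamma_0^{-1/2}\Gamma_k\Gamma_0^{-1/2}.$$

Then $0<G_k\le I$ and $\|a_k\|^2\le c$, and (4) becomes

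$$x_k=(I-G_ka_ka_k^\top)\,x_{k-1}. \tag{6}$$

At a reset $G_k=I$. The matrix in (6) is then symmetric with eigenvalues in $\{1,\,1-\|a_k\|^2\}\subset[-1,1]$, so $\|x_k\|\le\|x_{k-1}\|$.

At an ordinary step, (3) gives

$$G_k=G_{k-1}-\frac{G_{k-1}a_ka_k^\top G_{k-1}}{1+a_k^\top G_{k-1}a_k}=(I-G_ka_ka_k^\top)\,G_{k-1}. \tag{7}$$

The second equality holds because the first, applied to $a_k$, yields $G_ka_k=G_{k-1}a_k/(1+a_k^\top G_{k-1}a_k)$. Let $r<k$ be the latest reset, or $r=0$ if there has been none. By (6) and (7), $x$ and $G$ have been multiplied by the same matrices since time $r$. As $G_r=I$, it follows that

$$x_k=G_kx_r, \tag{8}$$

so $\|x_k\|\le\|x_r\|$.

In both cases $x_k$ is no longer than an earlier term. By induction $\|x_k\|\le\|x_0\|$, which gives $\|\tilde q_k\|\le E$.

ii. We have $\varepsilon_k=-a_k^\top x_{k-1}$. At a reset, taking squared norms in (6) gives

$$(2-c)\,\varepsilon_k^2\le\|x_{k-1}\|^2-\|x_k\|^2.$$

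Over a run of ordinary steps $r+1,\dots,m$ with $G_r=I$, we have $\varepsilon_k=-a_k^\top G_{k-1}x_r$ by (8). Then (7) and $G_m^2\le G_m$ give

$$\sum_{k=r+1}^m\frac{\varepsilon_k^2}{1+c}\le\sum_{k=r+1}^m x_r^\top(G_{k-1}-G_k)x_r=x_r^\top(I-G_m)x_r\le\|x_r\|^2-\|x_m\|^2.$$

Split $\{1,\dots,K\}$ into resets and maximal runs of ordinary steps, and add these inequalities. For every $K$ we obtain

$$\min\Big\{2-c,\ \frac1{1+c}\Big\}\sum_{k=1}^K\varepsilon_k^2\le\|x_0\|^2.\qquad∎$$

### B. Stability of the relative position

We now prove the main theorem. Its hypotheses are implied by (1).

**Theorem 2.** *If $c<2$ and $\tau\beta\le1$, then for all $k$*

$$\|\bar p_k\|\le\max\Big\{\|\bar p_0\|,\ E+\frac{\sigma_MF}{\beta}\Big\}. \tag{9}$$

*If in addition $\beta>\sigma_M$, there is also a bound that does not involve $f$:*

$$\|\bar p_k\|\le\max\Big\{\|\bar p_0\|,\ \frac{\beta E}{\beta-\sigma_M}\Big\}. \tag{10}$$

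*Proof.* Define the waypoint $w_k=\hat q_k+f(d_k)\sigma_k/\beta$. Then $u_k=\beta(w_k-p_k)$, and (2) reads

$$p_{k+1}=(1-\alpha_k)\,p_k+\alpha_kw_k,\qquad \alpha_k=\tau\beta s_k\in(0,1]. \tag{11}$$

Let $M$ be the right side of the bound to be proved, and let $B$ be the closed ball of radius $M$ about $q$. It contains $p_0$. If it contains $p_k$, then by Theorem 1.i

$$\|w_k-q\|\le E+\frac{\sigma_M}{\beta}\min\{F,M\}\le M. \tag{12}$$

So $B$ contains $w_k$ and, being convex, contains $p_{k+1}$. ∎

**Corollary 1.** *If $c<2$, the conclusions of Theorem 2 hold without the condition $\tau\beta\le1$, provided $E$ is replaced by $E+\tau v_M$ in (9) and (10).*

*Proof.* Repeat the induction with the enlarged $M$, for which (12) improves to $\|w_k-q\|\le M-\tau v_M$. Steps with $\alpha_k\le1$ are handled as before. If $\alpha_k>1$, the agent passes through $w_k$ during a move of length at most $\tau v_M$. Hence $\|p_{k+1}-w_k\|\le\tau v_M$, and again $p_{k+1}\in B$. ∎

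**Remark 1.** In [3] the bound is described as a function of $\bar p_0,\hat q_0,\beta,\sigma_M,\tau,v_M$, and in the proof there $\hat q_0$ enters through a bound on $\|\tilde q_k\|$. When $\Gamma_0=\gamma_1I$ and $\beta>\sigma_M$, our bound (10) involves only $\|\bar p_0\|$, $\|\tilde q_0\|$, $\beta$ and $\sigma_M$. In general the design choices $f$ and $\Gamma_0$ must be regarded as fixed in that description. The next section shows that this is necessary for any proof.

## IV. EXAMPLES

Neither example is used above. In both we take $q=0$, $\tau=v_M=\gamma_1=1$ and $\gamma_2=1/2$, and both satisfy (1).

### A. Dependence on the amplitude

Let $n=1$, $p_0=1$, $\hat q_0=0$, $\Gamma_0=1$, $\beta=1/4$ and $\sigma_k\equiv\sigma_M=1$. Let $f(d)=Fd/(F+d)$ with $F\ge1$. By (4), $\hat q_k\equiv0$.

Suppose that $p_k\le P<3F$ for all $k$. By induction $p_k\ge1$ and

$$u_k=p_k\Big(\frac F{F+p_k}-\frac14\Big)\ge\frac F{F+P}-\frac14>0.$$

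The agent then advances by at least a fixed amount at each step, a contradiction. Thus $\sup_kd_k\ge3F$, so under (1) alone no bound is uniform in $f$.

### B. Dependence on the initial gain

Let $n=2$, $p_0=\hat q_0=(0,10)$, $\beta=1/2$, $\sigma_M=1/4$ and $f(d)=d/(1+d)$. Let $\Gamma_0=\operatorname{diag}(1,\delta)$ with $0<\delta<1/2$. Every step is a reset, so $\Gamma_k\equiv\Gamma_0$. This constant-gain recursion extends continuously to $\delta=0$, which we consider first.

Fix an integer $L\ge10$. Suppose that position and estimate both equal $(y,10)$ with $0\le y\le L$, and put $b=(1+y/L)/10\le1/5$. Consider the following two displacements.

1. The displacement $(1/L,-b)$ gives $\varepsilon=1$ and moves the estimate to $(y+1/L,10)$.
2. The displacement $(0,b)$ then leaves the estimate unchanged and brings the agent to it.

Neither is saturated. By (5), they are produced by $f(d)\sigma=(1/L,-b)$ and $f(d)\sigma=(0,b/2)$ respectively. These vectors have norm at most $\sqrt{0.05}$, while $d\ge9$ gives $f(d)\ge0.9$. So the required excitations have norm below $1/4$, and they span $\mathbb R^2$.

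After $L^2$ such pairs of steps the agent is at $(L,10)$. Extend the $2L^2$ excitation values periodically and keep this sequence fixed. By continuity, $d_{2L^2}>L$ for all sufficiently small $\delta>0$. Thus, even with $f$ fixed and $\beta>\sigma_M$, a bound that involves the excitation only through $\sigma_M$ must depend on $\Gamma_0$.

## V. CONCLUSION

For a static source and exact measurements, the stability theorem of [3] follows from the nonexpansive error relations (6) and (8) and the averaging relation (11). With bounded amplitude and excitation, the estimator condition $\gamma_1(\tau v_M)^2<2$ alone keeps all states bounded for every $\beta>0$. We have not addressed convergence of the agent to the source, which is treated for a gradient estimator in [4].
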